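# MOAT: The Price of Curriculum Coverage for In-Context Regression Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context robust control distills disturbance-specific experts into one frozen policy. BRIDGE derives worst-case guarantees from a curriculum that covers the disturbance space, and it trains its continuous-control policies by squared error. We determine how far worst-case guarantees for that loss can be improved. We study its exact population minimizer in one-step problems with Lipschitz rewards, a compact convex action set, and a context of $N$ Gaussian observations.

Suppose near-optimal actions must switch between separated strategies. Then every curriculum with a fixed coverage constant has worst-case regret $\Omega((\log N)^{-1/2})$, whatever its labels. Our curriculum, *MOAT* (Margins Overweighted Around Ties), attains this rate for sufficiently small coverage constants. Sampling exact experts from the posterior instead gives $O(\sqrt{\log N/N})$. In an explicit family with tailored-control advantage $\Delta$, regression on exact experts with fixed coverage needs $\exp(\Theta(\Delta^{-2}))$ episodes merely to match the robust baseline.

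More generally, the optimal worst-case failure probability is $\Theta((\log N)^{-k/2})$ when dimension $k$ is the first to obstruct a continuous choice of acceptable actions, excluding finitely many boundary tolerances. Without coverage, the minimax regret of regression on exact experts is $\Theta(N^{-1/4})$.

## 1 Introduction

A robust controller sacrifices return when different disturbances call for conflicting actions. BRIDGE (Anonymous, 2027) recovers this return by training a policy to predict expert actions from deployment context. Its analysis bounds average regret and then converts that bound to the worst case. The conversion assumes that every neighborhood of disturbances receives enough curriculum mass, and that regret is Lipschitz in the disturbance.

**The question left by continuous control.** BRIDGE's main theorem concerns likelihood training, while its Meta-World and MuJoCo policies use squared error (its Appendix C.2). Its Appendix G.7 bounds average regret for squared error and proposes the same conversion. If the Lipschitz constant of regret stays bounded as context grows, polynomial average rates become polynomial worst-case rates. We ask what is achievable without that assumption on the learned policy, when the curriculum is chosen as well as possible.

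**Coverage limits how quickly a policy can switch.** A regression policy averages the experts that remain plausible given the context. Near a switch of strategy, that average can be a poor action. More context narrows the affected region, but it narrows the context noise at the same rate. To switch faster than the noise, the policy needs training mass that dominates the posterior from some distance away. Coverage limits this distance to about $\sqrt{\log N}$ noise widths, which forces logarithmic rates.

**MOAT: attaining the limit.** We place heavy spheres of training mass at that distance from the switching set. A product construction handles intersecting switching sets and keeps the posterior explicit. It matches our lower bounds in every dimension.

**Performance limits and examples.** For one-step control with Gaussian context, Section 4 gives the optimal regret under coverage, the optimal failure probability under coverage, and the minimax regret with exact experts and no coverage. Section 5 gives an exponential separation between the two training losses used in BRIDGE. All proofs are in Appendix A.

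## 2 Preliminaries

**Control problem.** The disturbance $\psi$ lies in $\Psi=[-1,1]^d$. The action set $\mathcal A$ is a compact convex subset of a Euclidean space, with diameter $D$. An episode has one decision, with Lipschitz reward $J(\psi,a)\in[0,1]$. Write $J^*(\psi)=\max_aJ(\psi,a)$ and $\ell(\psi,a)=J^*(\psi)-J(\psi,a)$. Fix $L$ such that
$$|\ell(\psi,a)-\ell(\psi',a')|\le L(|\psi-\psi'|+|a-a'|).$$
As in BRIDGE, $V^{\rm rob}$ is the max-min value without context, and $\Delta_{expert}=\inf_\psi J^*(\psi)-V^{\rm rob}$.

**Context.** Each of $N$ collection episodes reveals $\psi$ plus independent standard Gaussian noise, and nothing else about $\psi$. An additive force observed through process noise has this form. The context is summarized by its mean,
$$Y=\psi+\sigma Z,\qquad \sigma=N^{-1/2},\qquad Z\sim\mathcal N(0,I_d).$$
Pretraining and deployment use the same context law. We write $\bar y$ for the point of $\Psi$ nearest to $y$.

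**Curricula.** A *curriculum* $P$ is a joint law of a disturbance and an action label. It may depend on $N$ and on the whole problem. It is *exact* if $\ell(\psi,a)=0$ almost surely. It is *$c$-covering* if its disturbance marginal satisfies BRIDGE's neighborhood condition
$$P(B(\psi,s))\ge cs^d\qquad(\psi\in\Psi,\ 0<s\le1).$$
Throughout, $0<c\le c_0$ for a sufficiently small $c_0=c_0(d)\le1/e$, and
$$\Lambda=\log(N/c).$$

**Distilled policies.** The *regression policy* is the population minimizer of squared action error,
$$u_P(y)=\mathbb E_P[a\mid Y=y].$$
The *sampling policy* draws a label from the same posterior. It is BRIDGE's predictor $q_N$, the target of likelihood training. We measure regression by its worst-case regret and failure probability:
$$W_N(P)=\sup_{\psi\in\Psi}\mathbb E\,\ell(\psi,u_P(\psi+\sigma Z)),\qquad
F_N(P;\eta)=\sup_{\psi\in\Psi}\Pr[\ell(\psi,u_P(\psi+\sigma Z))>\eta].$$

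Positive constants $C,\kappa,N_0$ may depend on the problem and on $\eta$, but never on $N$, $c$, or $P$. Their values may change between lines.

## 3 From Conflicting Experts to Curriculum Design

**Measuring conflict.** Let $G_n=\{-1,-1+2/n,\dots,1\}$. Let $\Sigma_j^n$ be the set of points of $\Psi$ with at most $j$ coordinates outside $G_n$. Thus $\Sigma_0^n$ consists of the grid vertices, $\Sigma_1^n$ of its edges, and so on. Define
$$\eta_j=\liminf_{n\to\infty}\ \inf_{g:\Sigma_j^n\to\mathcal A\text{ continuous}}\ \max_{\psi\in\Sigma_j^n}\ell(\psi,g(\psi)).\tag{1}$$
Then $0=\eta_0\le\eta_1\le\dots\le\eta_d$. The number $\eta_j$ is the cost of acting continuously along $j$-dimensional sets of disturbances.

The basic case is $\eta_1>0$. It holds whenever, for some $\eta>0$, no connected component of $\{\ell\le\eta\}$ projects onto all of $\Psi$. Indeed, if $\eta_1<\eta$, then for infinitely many $n$ this set contains a connected graph over $\Sigma_1^n$. A Hausdorff limit of these graphs is connected and projects onto $\Psi$. In particular, $\eta_1>0$ when near-optimal actions form separated strategies and no single strategy serves every disturbance.

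**One moat.** Fix $1\le k\le d$, a grid size $n$, and a margin $\theta\ge1$. Set
$$h=1/n,\qquad b=\binom dk,\qquad m=\binom{d-1}{k-1},\qquad\tau=\sqrt m\,\sigma,\qquad r=\theta\tau.$$
We require $r\le h/4$ and $m\tau\le1$. Divide $[-1,1]^k$ into cells of side $2h$, with centers $z$. Define
$$\lambda=\mathrm{Leb}_{[-1,1]}+\tau(\delta_{-1}+\delta_1),\qquad
\nu=\lambda^{\otimes k}+\tau^ke^{\theta^2/2}\sum_z\mathrm{Unif}(\partial B(z,r)).\tag{2}$$
The base term provides coverage. The spheres make the posterior commit to a direction away from $z$ once the observation is more than about $\tau/\theta$ from $z$.

**Combining moats.** Introduce a latent $w^S\in[-1,1]^S$ for each $k$-element set $S$ of coordinates. The disturbance attached to $w=(w^S)_S$ is
$$\psi_i(w)=\frac1m\sum_{S\ni i}w_i^S.$$
MOAT draws $w$ from the normalization of
$$\mu(dw)=\tau^{-(m-1)d}\exp\Big(-\sum_S\frac{|w^S-\psi_S(w)|^2}{2\tau^2}\Big)\prod_S\nu(dw^S).\tag{3}$$
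We have $\sum_S|y_S-w^S|^2=m|y-\psi(w)|^2+\sum_S|w^S-\psi_S(w)|^2$ and $kb=md$. Therefore
$$e^{-|y-\psi(w)|^2/2\sigma^2}\mu(dw)=\tau^d\prod_S\Big[\tau^{-k}e^{-|y_S-w^S|^2/2\tau^2}\nu(dw^S)\Big].\tag{4}$$
The latents are thus *independent given the context*.

**Labels.** For $x\ne z$ in the cell centered at $z$, let
$$p(x)=z+h\,\frac{x-z}{\|x-z\|_\infty}$$
be its radial projection onto the cell boundary. Among the numbers $p(w^S)_i$ with $S\ni i$, let $\rho_i(w)$ be one closest to $G_n$, with a fixed rule for ties. MOAT labels $w$ with $g(\rho(w))$, where $g$ is a near-optimal selection on $\Sigma_{k-1}^n$. Appendix A.4 specifies $g$ and replaces any poor label by an optimal one.

## 4 Performance Limits for Regression Policies

**Theorem 4.1 (The price of coverage).** *Let $N\ge N_0$.*

1. *If $\eta_1>0$, every $c$-covering curriculum, with arbitrary labels, has $W_N(P)\ge\kappa\Lambda^{-1/2}$.*
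2. *If $\Lambda\le\sqrt N$, some $c$-covering curriculum has $W_N(P)\le C\Lambda^{-1/2}$. Its labels have regret at most $C\Lambda^{-1/2}$.*
3. *For every exact $c$-covering curriculum, the sampling policy has worst-case regret at most $C\sqrt{\Lambda/N}$.*

**What this means for the conversion.** For fixed $c$ and $\eta_1>0$, no analysis can give regression a polynomial worst-case rate. Reaching regret $\varepsilon$ requires $N/c\ge\exp(\kappa/\varepsilon^2)$. This holds with unlimited pretraining and no collector mismatch. BRIDGE's conditional bounds remain valid. On these problems, however, a polynomial average rate is incompatible with a regret-Lipschitz constant that is uniform in $N$.

**Theorem 4.2 (Optimal failure probability).** *Suppose $\eta_{k-1}<\eta<\eta_k$ for some $1\le k\le d$. For $N\ge N_0$ and $\Lambda\le\sqrt N$,*
$$\kappa\Lambda^{-k/2}\ \le\ \inf_{P\ c\text{-covering}}F_N(P;\eta)\ \le\ C\Lambda^{-k/2}.\tag{5}$$
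*The lower bound allows arbitrary labels. The upper bound uses possibly randomized labels of regret at most $\eta$.*

**Interpreting the exponent.** The theorem determines the rate for each problem, at every tolerance in $(0,\eta_d)$ other than the thresholds (1). The exponent is set by the first obstructed dimension $k$. Given $k$, the ambient dimension affects only the constants.

**Theorem 4.3 (Without coverage).** *For every problem and every $N$, some exact curriculum has $W_N(P)\le CN^{-1/4}$. There is a problem with $d=1$ in which, for every $N$, every exact curriculum has*
$$W_N(P)\ge\tfrac1{72}N^{-1/4}.\tag{6}$$

**Gaps help, up to a limit.** The upper bound trains only on a grid of spacing about $N^{-1/4}$, much coarser than the context can resolve. Wider gaps sharpen the switch between strategies but reduce accuracy within each strategy. The lower bound shows that no exact curriculum avoids this tradeoff in general.

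## 5 Examples

**Matching the robust baseline.** Let $d=1$, $0<\Delta<1/2$, and $\mathcal A=[-1,1]\times[0,1]$. With $x_\pm=\max\{\pm x,0\}$, set
$$J(\psi,a)=a_2(1-\Delta)+(1-a_2)\big(|a_1|-(a_1\psi)_-\big).\tag{7}$$
The agent can brake ($a_2=1$) or steer to either side. Exact experts choose $a_2=0$ and $a_1=\operatorname{sign}\psi$, with either sign allowed at zero, so $J^*\equiv1$.

Every action has average reward at most $1-\Delta$ over $\psi=\pm1$, and braking always earns $1-\Delta$. Hence $V^{\rm rob}=1-\Delta$, even among randomized policies, and $\Delta_{expert}=\Delta$. If the next state is $\psi$ plus Gaussian noise, the robust controller collects exactly the context of Section 2.

Under the uniform exact curriculum at $\psi=0$, the regression action $a_1$ converges to $2\Phi(Z)-1$, where $\Phi$ is the normal distribution function. This limit is uniform on $[-1,1]$. The return in the *undisturbed* environment therefore tends to $1/2$, below the robust baseline. The best covering curriculum repairs this only slowly.

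**Corollary 5.1 (Exponential separation of the two losses).** *Fix $c$ and let $\Delta\to0$ in (7). The least $N$ at which some exact $c$-covering curriculum gives regression a worst-case return of at least $V^{\rm rob}$ is $\exp(\Theta(\Delta^{-2}))$. With any such curriculum, sampling attains $V^{\rm rob}+\Delta/2$ using $O(\Delta^{-2}\log(1/\Delta))$ episodes.*

**Every exponent occurs.** Let $\mathcal A$ be the unit ball of $\mathbb R^k$, let $x=(\psi_1,\dots,\psi_k)$, and take $J=1-\ell$ with
$$\ell(\psi,a)=1-|a|+\frac{|x||a|-\langle x,a\rangle}{2\sqrt k}.$$
The agent should move at full speed in the direction of $x$. For odd $n$, the vector $x$ never vanishes on $\Sigma_{k-1}^n$. Choosing $g=x/|x|$ gives $\eta_{k-1}=0$.

Now consider the face $[-1,1]^k\times\{1\}^{d-k}\subset\Sigma_k^n$. A continuous $g$ with regret below $1/(2\sqrt k)$ must satisfy $\langle x,g\rangle>0$ on its boundary. By Brouwer's theorem, $g$ has a zero on the face, where its regret is $1$. Thus $\eta_k\ge1/(2\sqrt k)$, and Theorem 4.2 applies with this $k$.

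## 6 Related Work

Lee et al. (2023) and Lin et al. (2023) analyze supervised in-context RL through likelihood training and posterior expert prediction. The closest result to ours is BRIDGE's Proposition G.8 combined with its Lemma G.6. The sharpness example for that lemma is an abstract Lipschitz function, so it does not determine what a distilled policy can achieve.

That squared error averages incompatible modes is well known (Bishop, 1994; Florence et al., 2021). Salmona et al. (2022) and Mazza et al. (2026) relate the smoothness of a sampler to the mass it places between modes. Simchowitz et al. (2025) prove lower bounds for smooth imitators through errors that compound over time. Topologically forced instability appears in motion planning (Farber, 2003) and in statistics, where Ellis (2013) bounds the size of singular sets. Our results impose no smoothness constraint on the policy. They optimize over the prior that generates it, and we know of no earlier matching rates for that problem.

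Several tools are borrowed. The moment estimate in Lemma A.1 is familiar from Gaussian empirical Bayes (Jiang & Zhang, 2009). Theorem 4.1(3) is a standard type of posterior contraction bound (Ghosal et al., 2000), included for comparison. Radial projection onto grid skeleta comes from Federer & Fleming (1960), and (4) is a product-of-experts identity in the sense of Hinton (2002).

## 7 Discussion and Limitations

When strategies conflict, the coverage that protects a sampling policy prevents a regression policy from switching quickly. Polynomial worst-case rates then require giving up coverage or changing the decoder.

The results concern Gaussian context and the exact minimizer of the action loss. They do not describe finite transformers, ADAPT's auxiliary losses, or BRIDGE's benchmark results. The constants are not optimized in $d$, and MOAT uses knowledge of the reward. The lower bound of Theorem 4.3 needs exact labels. A positive $\Delta_{expert}$ does not by itself imply an obstruction, since the optimal action may vary continuously.

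The upper bounds are proved for one decision. The lower bounds of Theorems 4.1 and 4.2 extend to longer horizons with the same context model and a fixed initial state that is queried independently of $\psi$ and the context. There one takes $\ell(\psi,a)=V^*_\psi(s_1)-Q^*_\psi(s_1,a)$, assumed Lipschitz, because total regret is at least the expected first-step regret.

## References

N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

Anonymous. BRIDGE: Robustness as dynamic generalization without parameter updates. Under review at ICLR, 2027.

C. Bishop. Mixture density networks. Technical report, Aston University, 1994.

S. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.

M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29, 2003.

H. Federer and W. Fleming. Normal and integral currents. *Annals of Mathematics*, 72, 1960.

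P. Florence et al. Implicit behavioral cloning. *CoRL*, 2021.

S. Ghosal, J. Ghosh, and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

J. Lee et al. Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*, 2023.

L. Lin, Y. Bai, and S. Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. arXiv:2310.08566, 2023.

L. Mazza et al. Understanding multimodality in generative behavioral cloning. arXiv:2605.22493, 2026.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

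M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

## A Proofs of the Performance Limits

### A.1 Coverage and Posterior Spread

Define
$$M_P(y)=\int e^{-|y-\psi|^2/2\sigma^2}\,dP,\qquad \Gamma=1+\sup_{y\in\Psi}\log\frac1{M_P(y)}.$$
For a $c$-covering curriculum, $M_P\ge c\sigma^de^{-1/2}$ on $\Psi$. Hence $\Gamma\le C\Lambda$.

**Lemma A.1 (Spread and slope).** *For every curriculum and every $y\in\mathbb R^d$,*
$$\mathbb E_P[|\psi-y|^2\mid Y=y]\le4\sigma^2\Gamma+2|y-\bar y|^2,\qquad
\|\nabla u_P(y)\|\le\frac D{\sigma^2}\sqrt{4\sigma^2\Gamma+2|y-\bar y|^2}.$$

*Proof.* The posterior expectation of $e^{|\psi-y|^2/2\sigma^2}$ equals $1/M_P(y)$. By Jensen's inequality, the posterior second moment is at most $2\sigma^2\log(1/M_P(y))$. The bound $|y-\psi|^2\le2|y-\bar y|^2+2|\bar y-\psi|^2$ and Jensen's inequality give
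$$M_P(y)\ge e^{-|y-\bar y|^2/\sigma^2}M_P(\bar y)^2.$$
This proves the first claim. Differentiation under the integral gives
$$\nabla u_P(y)=\sigma^{-2}\operatorname{Cov}_P(a,\psi\mid Y=y).\tag{8}$$
Cauchy–Schwarz now gives the second claim. ∎

*Proof of Theorem 4.1(3).* Let $(\psi',a')$ be a posterior draw when the true disturbance is $\psi$. Exactness gives $\ell(\psi,a')\le L(|\psi-Y|+|Y-\psi'|)$. Take expectations, using Lemma A.1 and $|Y-\bar Y|\le\sigma|Z|$. ∎

### A.2 From Rare Failures to a Continuous Selection

We use the Erdős–Lovász local lemma (Alon & Spencer, 2016, Corollary 5.1.2). Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $K$ of the others. If $e\pi(K+1)\le1$, then with positive probability none of them occurs.

**Proposition A.2 (Lower bound for every curriculum).** *If $0<\eta<\eta_k$ and $N\ge N_0$, then $F_N(P;\eta)\ge\kappa\Gamma^{-k/2}$.*

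*Proof.* Fix $\eta'\in(\eta,\eta_k)$ and put $n=\lceil1/\sigma\rceil$, so the grid cells have side between $\sigma$ and $2\sigma$. By (1), for $N\ge N_0$ every continuous map $\Sigma_k^n\to\mathcal A$ has regret above $\eta'$ somewhere. This is the only use of $N_0$.

We couple the contexts of all disturbances. Attach independent standard Gaussian vectors $Z_v$ to the grid vertices. Let $\phi_v(\psi)$ be the multilinear interpolation weights, and set
$$Y(\psi)=\psi+\sigma\,\frac{\sum_v\phi_v(\psi)Z_v}{\big(\sum_v\phi_v(\psi)^2\big)^{1/2}},\qquad g(\psi)=u_P(Y(\psi)).$$
Each $Y(\psi)$ has exactly the context law of $\psi$, and $g$ is continuous. On a $k$-face of the grid, $g$ depends only on the Gaussians at that face's vertices. The denominator there is at least $2^{-k/2}$.

Let $K=K(d)$ bound the number of $k$-faces that share a vertex with a given one. Choose a constant $T$ with
$$2^k\Pr(|Z|>T)\le\frac1{2e(K+1)}.$$
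Suppose $|Z_v|\le T$ at all vertices of a face. On that face, $Y$ is $C$-Lipschitz and stays in the convex $C\sigma$-neighborhood of $\Psi$. By Lemma A.1, $\psi\mapsto\ell(\psi,g(\psi))$ is then $C\sqrt\Gamma/\sigma$-Lipschitz on the face. So the face has a deterministic net of at most $C\Gamma^{k/2}$ points such that, under this supposition, regret at most $\eta$ on the net implies regret at most $\eta'$ on the face.

Call a face *bad* if one of its vertices has $|Z_v|>T$, or one of its net points has regret above $\eta$. Its probability of being bad is at most
$$\frac1{2e(K+1)}+C\Gamma^{k/2}F_N(P;\eta).$$
If the second term were at most the first, the local lemma would give a realization with no bad face. Its map $g$ would have regret at most $\eta'$ throughout $\Sigma_k^n$, a contradiction. ∎

Since $\Gamma\le C\Lambda$, this proves the lower bound of Theorem 4.2. Taking $k=1$ and $\eta=\eta_1/2$, and using $W_N\ge\eta F_N$, proves Theorem 4.1(1).

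### A.3 Coverage and Concentration of MOAT

In this subsection, constants depend only on $d$ and on the accuracy $\delta$ introduced below. In particular, they do not depend on $n$.

**Lemma A.3 (Coverage).** *The disturbance marginal of MOAT dominates $\kappa(1+n\tau e^{b\theta^2/2})^{-1}$ times Lebesgue measure on $\Psi$. It is $c$-covering when*
$$\theta^2=\Lambda/(2b),\qquad n\le N^{1/4}.\tag{9}$$

*Proof.* We first bound the unnormalized density from below. Keep only the base term of each factor in (3). The resulting measure is a product over coordinates. For one coordinate, its $m$ copies $x_1,\dots,x_m$, with mean $s$, have measure
$$\tau^{-(m-1)}e^{-\sum_j(x_j-s)^2/2\tau^2}\lambda^{\otimes m}(dx).$$
Keep the Lebesgue part in $x_1$ and change variables from $x_1$ to $s$. For $s\in[0,1]$, restrict each other $x_j$ to $[s,s+\tau]\cap[-1,1]$. This interval has $\lambda$-mass at least $\tau$, because it has length $\tau$ or contains the atom at $1$. Then $x_1\in[s-m\tau,s]\subset[-1,1]$, and the exponential is at least $\kappa$. So the density of $s$ is at least $\kappa$. Negative $s$ is symmetric.

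We next bound the total mass. Write
$$\tau^{-k}\int e^{-|x-w|^2/2\tau^2}\nu(dw)=f_0(x)+f_1(x),$$
with $f_0$ from the base and $f_1$ from the spheres. Since $\tau\le r\le h/4$,
$$f_0\le C,\qquad f_1\le Ce^{\theta^2/2},\qquad \int f_1\le C(n\tau)^ke^{\theta^2/2}.$$
For every $\psi\in\Psi$, we have $\int_\Psi e^{-|y-\psi|^2/2\sigma^2}dy\ge\kappa\tau^d$. Integrating (4) and expanding the product therefore bounds the total mass of $\mu$ by
$$C\int_\Psi\prod_S(f_0+f_1)(y_S)\,dy\le C\big(1+(n\tau)^ke^{b\theta^2/2}\big).$$
As $n\tau\le1$, the first claim follows.

Under (9), $n\tau e^{b\theta^2/2}\le\sqrt m\,c^{-1/4}$. A ball of radius $s\le1$ centered in $\Psi$ thus has mass at least $\kappa c^{1/4}s^d$. This is at least $cs^d$ when $c\le c_0(d)$. ∎

Fix $\delta\in(0,1]$. Call $w$ *aligned* with $y$ if
$$\|p(w^S)-p(\bar y_S)\|_\infty\le\delta h\quad\text{for every }S.$$
Cell centers, where $p$ is undefined, have probability zero and are ignored. Let $\beta(y)$ be the posterior probability that $w$ is not aligned with $y$.

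**Lemma A.4 (Concentration).** $\sup_{\psi\in\Psi}\mathbb E\,\beta(\psi+\sigma Z)\le C\theta^{-k}$.

*Proof.* By (4) and a union bound, it suffices to treat one $S$. Write $x=y_S$, $\bar x=\bar y_S$, and $w=w^S$. Let $t\le\sqrt k\,h$ be the distance from $\bar x$ to the nearest cell center. The posterior is proportional to the weight
$$\tau^{-k}\exp\Big(\frac{|x-\bar x|^2-|x-w|^2}{2\tau^2}\Big)\nu(dw).$$
By convexity of the cube, the exponential is at most $e^{-|\bar x-w|^2/2\tau^2}$. The base therefore gives weight at most $Ce^{-s^2/4\tau^2}$ to $\{|w-\bar x|\ge s\}$, for every $s\ge0$.

The total base weight is at least $\kappa$. In a coordinate where $x_i\notin[-1,1]$, use the atom at $\bar x_i$. In every other coordinate, use an interval of length $\tau$ next to $x_i$.

We claim that the posterior probability of misalignment is at most
$$Ce^{-\kappa rt/\tau^2}=Ce^{-\kappa\theta t/\tau}.\tag{10}$$
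There are three contributions.

*Distant spheres.* A sphere whose center is at distance $s\ge h$ from $\bar x$ has weight at most
$$\exp\Big(\frac{r^2-(s-r)^2}{2\tau^2}\Big)\le e^{-s^2/4\tau^2}.$$
The centers have spacing $2h\ge\tau$, so these weights sum to at most $Ce^{-h^2/8\tau^2}$. This satisfies (10) because $rt\le Ch^2$.

*The nearby sphere.* If $t<h$, exactly one center $z$ remains, and $x=\bar x=z+tv$ for a unit vector $v$. Relative to the uniform law of $\omega$ on the unit sphere, the point $w=z+r\omega$ has weight
$$\exp\Big(-\frac{t^2}{2\tau^2}+\frac{rt}{\tau^2}\langle v,\omega\rangle\Big).\tag{11}$$
Misalignment requires $|\omega-v|\ge\delta'$ for a constant $\delta'>0$. The cap $|\omega-v|\le\delta'/2$ has uniform measure at least $\kappa$. Comparing the two regions in (11) bounds the conditional probability of misalignment by $C\exp(-3\delta'^2rt/8\tau^2)$.

*The base.* Away from the centers, $p$ is continuous across cell boundaries. Its local Lipschitz constant is at most $Ch$ divided by the distance to the nearest center. Hence misalignment requires $|w-\bar x|\ge\kappa t$. If $t\ge r$, the base weight of this event is at most $Ce^{-\kappa t^2/\tau^2}$, which satisfies (10). If $t<r$, the cap $\langle v,\omega\rangle\ge3/4$ gives the nearby sphere weight at least $\kappa e^{rt/4\tau^2}$, by (11). The entire base then has posterior probability at most $Ce^{-rt/4\tau^2}$.

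This proves (10). Now average over $x\sim\mathcal N(\psi_S,\sigma^2I)$. The event $t\ge h$ contributes at most $Ce^{-\kappa\theta}$. On the remaining event, $x$ lies in some ball $B(z,h)$. Since $\sigma\le h$, the suprema of the density of $x$ over these balls sum to at most $C\sigma^{-k}$. The remaining contribution is at most
$$C\sigma^{-k}\int_{\mathbb R^k}e^{-\kappa\theta|x|/\tau}dx\le C\theta^{-k}.\qquad∎$$

Write $\rho(\bar y)$ for the value of $\rho$ at the latent $(\bar y_S)_S$.

**Lemma A.5 (Stable labels).** *We have $\rho(\bar y)\in\Sigma_{k-1}^n$ and $\|\rho(\bar y)-\bar y\|_\infty\le h$. If $w$ is aligned with $y$, then*
$$\|\rho(w)-\rho(\bar y)\|_\infty\le3\delta h,\qquad\|\psi(w)-\bar y\|_\infty\le3h.$$
*When $k=1$, alignment implies $\rho(w)=\rho(\bar y)$.*

*Proof.* For each $S$, some coordinate of $p(\bar y_S)$ lies in $G_n$. The corresponding coordinate of $\rho(\bar y)$ then lies in $G_n$ too. So no $k$ coordinates of $\rho(\bar y)$ all lie outside $G_n$, which gives membership in $\Sigma_{k-1}^n$. The two bounds on distances to $\bar y$ follow from $\|p(x)-x\|_\infty\le h$.

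Fix a coordinate $i$. The candidates $\alpha_S=p(\bar y_S)_i$ all lie between $\bar y_i$ and one nearest grid value. On this interval, distance to $G_n$ is an isometry. Let $S_0$ be the set selected for $\bar y$, and $S_1$ the set selected for $w$. Alignment moves each candidate by at most $\delta h$, so
$$0\le\operatorname{dist}(\alpha_{S_1},G_n)-\operatorname{dist}(\alpha_{S_0},G_n)\le2\delta h.$$
Thus $|\alpha_{S_1}-\alpha_{S_0}|\le2\delta h$, and $|\rho_i(w)-\rho_i(\bar y)|\le3\delta h$.

For $k=1$, the values of $p$ are grid values spaced $2h$ apart, so alignment forces equality. ∎

### A.4 Attaining the Lower Bounds

Take $\theta$ as in (9). For large $N$, we have $\theta\ge1$ and $m\tau\le1$. Fix a measurable optimal action $a^*(\psi)$, which exists by continuity and compactness.

*Proof of Theorem 4.1(2).* Take $k=1$, $\delta=1$, and $n=\lfloor\sqrt\Lambda/4\rfloor$, which is positive for large $N$. Since $\Lambda\le\sqrt N$, we have $n\le N^{1/4}$ and $nr\le\sigma\Lambda/4\le1/4$. The construction is therefore valid and $c$-covering.

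Label $w$ with $a^*(\rho(w))$. Here $\rho(w)$ is the grid vertex nearest to $\psi(w)$, so the label has regret at most $L\sqrt d\,h$. Lemma A.5 gives
$$|u_P(y)-a^*(\rho(\bar y))|\le D\beta(y).\tag{12}$$
Consequently,
$$\ell(\psi,u_P(Y))\le L\big(\sigma|Z|+\sqrt d\,h+D\beta(Y)\big).$$
By Lemma A.4, the expectation is at most $C\Lambda^{-1/2}$. ∎

*Proof of the upper bound in Theorem 4.2.* Put $\gamma=(\eta-\eta_{k-1})/5$. By (1), we can fix $n$ with $4L\sqrt d\,h\le\gamma$ and a continuous $g:\Sigma_{k-1}^n\to\mathcal A$ of regret at most $\eta_{k-1}+\gamma$. Extend $g$ continuously to $\Psi$ by Tietze's theorem followed by projection onto $\mathcal A$. Fix $\delta\in(0,1]$ such that
$$\|x-x'\|_\infty\le3\delta h\quad\Longrightarrow\quad L|g(x)-g(x')|\le\gamma.$$
These choices do not depend on $N$ or $c$. For large $N$ with $\Lambda\le\sqrt N$, both $r\le h/4$ and (9) hold, so MOAT is $c$-covering.

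Label $w$ with $g(\rho(w))$ if this action has regret at most $\eta$ at $\psi(w)$. Otherwise use $a^*(\psi(w))$. If $w$ is aligned with $y$, Lemma A.5 gives $\|\psi(w)-\rho(\bar y)\|_\infty\le4h$, and hence
$$\ell(\psi(w),g(\rho(w)))\le\eta_{k-1}+3\gamma<\eta.$$
Aligned latents therefore keep the label $g(\rho(w))$. Averaging over the posterior gives
$$L|u_P(y)-g(\rho(\bar y))|\le\gamma+LD\beta(y).$$
It follows that
$$\ell(\psi,u_P(Y))\le\eta_{k-1}+3\gamma+L\sigma|Z|+LD\beta(Y).$$
Failure requires $L\sigma|Z|>\gamma$ or $LD\beta(Y)>\gamma$. The Gaussian tail bound, Markov's inequality, and Lemma A.4 bound its probability by $Ce^{-\kappa N}+C\theta^{-k}\le C\Lambda^{-k/2}$. ∎

*Proof of Corollary 5.1.* Exact labels have $a_2=0$, and so do both distilled policies. We may therefore restrict to actions $a_1\in[-1,1]$, with
$$\ell=1-|a_1|+(a_1\psi)_-.$$
This restricted problem does not depend on $\Delta$. A continuous selection with regret below $1$ would be positive at $1$, negative at $-1$, and nowhere zero. Thus $\eta_1=1$. Since $\Sigma_1^n=\Psi$ for every $n$, Proposition A.2 holds for every $N$.

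Matching the baseline means $W_N(P)\le\Delta$, which forces $N\ge c\exp(\kappa/\Delta^2)$.

Conversely, take MOAT with $k=n=1$ and labels $a^*(\rho(w))=\operatorname{sign}\psi(w)$. These labels are exact. We have $\ell(\psi,\operatorname{sign}Y)\le|Y-\psi|$, so (12) and Lemma A.4 give $W_N(P)\le C(\sigma+\Lambda^{-1/2})$ for large $N$. This is at most $\Delta$ for some $N\le\exp(C/\Delta^2)$ once $\Delta$ is small. The sampling claim follows from Theorem 4.1(3). ∎

### A.5 Curricula Without Coverage

*Proof of Theorem 4.3, upper bound.* Take $n=\lfloor N^{1/4}\rfloor$ and $h=1/n\ge\sigma$. Use the uniform curriculum on $G_n^d$ with exact labels. Its posterior factors over coordinates.

In one coordinate, let $v$ be the grid value nearest to the observation. If there are grid values to its right, let $t\ge0$ be the distance from the observation to $v+h$. The likelihood ratio of $v+2jh$ to $v$ is
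$$\exp\big(-2jh((j-1)h+t)/\sigma^2\big).$$
These ratios sum over $j\ge1$ to at most $Ce^{-2ht/\sigma^2}$. The left side is symmetric. Integrating as at the end of Lemma A.4, the expected posterior mass away from the nearest vertex is at most $C\sigma/h$. Hence
$$W_N(P)\le C(\sigma+h+\sigma/h)\le CN^{-1/4}.$$

*Lower bound.* Take $d=1$, $\mathcal A=[-1,1]^2$, and $J=1-\ell$, where
$$4\ell(\psi,a)=1-|a_1|+(a_1\psi)_-+|a_2-\psi|.$$
Exact labels have $a_1=\pm1$ and $a_2=\psi$. Write $u_P=(u_1,u_2)$. By (8), $u_2'=\sigma^{-2}\operatorname{Var}(\psi\mid Y)\ge0$. Cauchy–Schwarz then gives
$$(u_1')^2\le\sigma^{-2}(1-u_1^2)\,u_2'.\tag{13}$$

Let $\varepsilon=4W_N(P)$. We may assume $\varepsilon<1/10$, since otherwise (6) holds. For every true disturbance $\psi$,
$$\mathbb E(1-|u_1(Y)|)\le\varepsilon,\qquad\mathbb E|u_2(Y)-\psi|\le\varepsilon.\tag{14}$$
At $\psi=1$, the regret bound gives $\mathbb E(u_1)_+\ge1-\varepsilon$, so $\mathbb Eu_1>0$. Likewise $\mathbb Eu_1<0$ at $\psi=-1$. By continuity, $\mathbb Eu_1=0$ at some $\psi_0$. We work under $\psi_0$ from now on.

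Both $\mathbb E(u_1)_+$ and $\mathbb E(u_1)_-$ are at least $(1-\varepsilon)/2$. Also,
$$(u_1)_\pm\le\mathbf 1\{\pm u_1\ge1/2\}+1-|u_1|.$$
So each event $\{\pm u_1\ge1/2\}$ has probability at least $0.35$. On the other hand,
$$\Pr(|Y-\psi_0|>2\sigma)<0.05,\qquad\Pr(|u_2-\psi_0|>4\varepsilon)\le0.25.$$
There are therefore points $y_+$ and $y_-$ within $2\sigma$ of $\psi_0$ such that
$$\pm u_1(y_\pm)\ge1/2,\qquad|u_2(y_\pm)-\psi_0|\le4\varepsilon.$$

Let $I$ be the interval between them. Then $\int_Iu_2'\le8\varepsilon$. The density of $Y$ on $I$ is at least $e^{-2}/(\sqrt{2\pi}\sigma)$, so (14) gives
$$\int_I(1-u_1^2)\le2\sqrt{2\pi}\,e^2\sigma\varepsilon.$$
By (13) and Cauchy–Schwarz,
$$1\le\Big(\int_I|u_1'|\Big)^2\le\frac1{\sigma^2}\int_I(1-u_1^2)\int_Iu_2'\le\frac{16\sqrt{2\pi}\,e^2\varepsilon^2}{\sigma}\le\frac{18^2\varepsilon^2}{\sigma}.$$
Thus $W_N(P)=\varepsilon/4\ge\sqrt\sigma/72=N^{-1/4}/72$. ∎
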